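# The Teaching Size: A Pigeonhole Proof for Time-Bounded Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract** Telle, Hernández-Orallo and Ferri proved that, in any universal language, every total function computable within a fixed time bound gets an entry in their teaching book, with a witness of optimal size. Their proof builds a witness by refuting, one at a time, the incorrect programs that the learner might prefer. We give a shorter proof that refutes no program. Shown longer and longer tables of the target function, the learner can give only finitely many different answers. One answer therefore occurs infinitely often, and that answer is correct. The proof is self-contained and gives the theorem at full strength.

**Keywords** Machine Teaching, Teaching Size, Universal Languages, Time Bounds, Pigeonhole Principle.

## 1 Introduction

No finite set of examples singles out a function among all those that a universal language can express. Teaching in such a language relies on the preferences of the learner. In the model of Telle et al. (2019), the learner returns the shortest program that reproduces the examples within a time budget. The teacher tries example sets in order of size and records each new answer in a *teaching book*. The main result of that paper, its Theorem 2, says that this book reaches every total concept computable within the time bound.

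The original proof adapts that of an earlier theorem about partial concepts. Like the classical argument of Gold (1967), it works by elimination: for each incorrect program that comes before a correct one, it picks an example that rules the program out. This raises a question: *can the theorem be proved without examining the incorrect programs at all?*

It can, in two moves. Firstly, we use the plainest example sets available, the complete tables of the concept up to each input length. Secondly, we look only at the answers the learner gives on these tables, and take one that recurs infinitely often. This paper contributes:

- A proof of the theorem in a few lines, with no auxiliary lemma, no choice of counterexamples and no case analysis.
- A derivation of the theorem on partial concepts from the same argument, which reverses the original dependence between the two results.

Section 2 recalls the model and Section 3 gives the proof. Section 4 compares it with earlier arguments and credits the pigeonhole step, which is classical. Section 5 concludes, and Appendix A treats partial concepts.

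## 2 The General Framework

The definitions in this section are those of Telle et al. (2019). The programs of a universal language $L$ are strings over a finite alphabet. The order $\prec$ compares them by length $\ell$ and then lexicographically, so *each program has finitely many predecessors*.

We write $p(i)$ for the output of program $p$ on the binary string $i$, and $\tau(p,i)$ for the number of steps taken. If the run does not halt, then $p(i)=\perp$ and $\tau(p,i)=\infty$. A *concept* is a function $c:\{0,1\}^*\to\{0,1\}^*\cup\{\perp\}$ computed by some program. The set of concepts is $C_L$, and $Class_L(c)$ is the set of programs that compute $c$.

An *example set* $S$ is a finite set of pairs $\langle i,o\rangle$ with distinct inputs, where $o$ is a binary string or $\perp$. Its size $\delta(S)$ is its length in bits under a fixed encoding. There are finitely many example sets of each size.

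### 2.1 Teaching size

Fix $f:\mathbb N\to\mathbb N$. Every example set $S$ has a look-up table program that hard-codes it, and $\lambda_L(n,S)$ is a fixed bound on the halting runs of that program on inputs of length $n$. The *budget* for an input $i$ of $S$ is $\max\{f(|i|),\lambda_L(|i|,S)\}$ steps.

A program $p$ is *$f$-compatible* with $S$, written $p\models_f S$, if for every $\langle i,o\rangle\in S$:

- when $o\ne\perp$, the run of $p$ on $i$ halts within the budget with output $o$;
- when $o=\perp$, the run of $p$ on $i$ does not halt within the budget.

Given $S$, the learner returns the $\prec$-first program $f$-compatible with $S$. There is one, because the look-up table qualifies. This program is denoted $\Phi^f_\ell(S)$, which we shorten to $\Phi(S)$. The *teaching size* of a concept is

$$TS^f_\ell(c)=\min_S\{\delta(S):\Phi(S)\in Class_L(c)\},$$

and it is undefined if there is no such $S$.

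The teacher lists all example sets by non-decreasing size, with a fixed rule for ties, so every set is reached after finitely many others. On reaching $S$, it adds $(\Phi(S),S)$ to the initially empty *$f$-Teaching Book*, unless the program $\Phi(S)$ is already there.

These definitions make sense for every $f$. When $f$, $\lambda_L$ and the teacher's list are computable, both parties are algorithms: the learner performs finitely many bounded simulations, and the teacher calls the learner once for each set.

## 3 Teaching size for time-bounded concepts: $TS^f_\ell$

For $t:\mathbb N\to\mathbb N$, the concepts computable within time $t$ form the class

$$C^t_L=\{c\in C_L:\ \exists q\in Class_L(c)\ \ \forall i:\ \tau(q,i)\le t(|i|)\}.$$

All of them are total. We now show that a single book teaches the whole class.

**Theorem 1** (Theorem 2 of Telle et al., 2019) *Let $L$ be any universal language, let $t:\mathbb N\to\mathbb N$ be any function, and put $f=t$. For every $c\in C^t_L$, the $f$-Teaching Book contains an entry $(p,w)$ with $p\in Class_L(c)$ and $TS^f_\ell(c)=\delta(w)$.*

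*Proof* Let $q$ compute $c$ within time $t$, and let $S_n=\{\langle i,c(i)\rangle:|i|\le n\}$. Since $q\models_f S_n$, every $\Phi(S_n)$ is among the finitely many programs $\preceq q$. Hence one program $r$ equals $\Phi(S_n)$ for infinitely many $n$. Any input $i$ occurs in one of these $S_n$, and $c(i)\neq\perp$, so $r\models_f S_n$ gives $r(i)=c(i)$. Thus $r$ computes $c$.

The teacher's list therefore has a first set $w$ for which $p=\Phi(w)$ computes $c$. No earlier set yields $p$, so $(p,w)$ enters the book. The list is sorted by size, so $\delta(w)=TS^f_\ell(c)$. ∎

Note that the proof never needs the answers $\Phi(S_n)$ to converge or to increase with $n$. This is convenient, because the budget depends on the example set: a program that is too slow for $S_n$ may be fast enough for $S_{n+1}$. Nor need $r$ equal $q$ or run within time $t$.

Note also that the finiteness of the set of predecessors cannot be dropped, even if the order remains a well-order. Suppose the look-up tables print the empty string on unlisted inputs, as in the original construction, and move all of them to the front of $\prec$. The learner then always returns a table, so no concept with a non-empty output on infinitely many inputs is ever taught.

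## 4 Related Work

Returning the first hypothesis that fits the data is the *identification by enumeration* of Gold (1967). It succeeds because each of the finitely many incorrect hypotheses before the first correct one is eventually refuted. Schubert (1974) showed, without time bounds, that every computable function has a finite sample all of whose minimal programs compute that function. This is the closest forerunner of the statement of Theorem 1. More recently, Papazov and Flammarion (2025) used enumeration to learn time-bounded classes in the limit.

Telle et al. (2019) first treat a single, possibly partial, concept. They choose a conflicting pair, of one of two kinds, for each program before the first correct one. They then fit a time bound to these pairs and check the learner's behaviour on each kind. Their main theorem is obtained by modifying that proof. Among later papers on the model, Garcia-Piqueras and Hernández-Orallo (2021) apply the single-concept theorem to languages with libraries, and Ferri et al. (2024) compare the teacher with other protocols.

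The simplest earlier route to Theorem 1 that we know is Gold's elimination argument applied directly, with everything about partial concepts removed. It shares with our proof the bound $\Phi(S)\preceq q$ for finite samples $S$ of $c$, and the closing paragraph about the book. In addition, it has to:

1. separate the predecessors of $q$ into correct and incorrect programs;
2. choose, for each incorrect one, an input on which it differs from $c$;
3. find one finite sample that contains all these inputs;
4. check that this sample rejects each incorrect predecessor, and conclude by exclusion that the answer is correct.

Our proof replaces these steps with one use of the pigeonhole principle and a direct check of one program. Its example sets depend only on $c$, and not on the language, the order or the competing programs. Both arguments rest on the same finiteness fact, and elimination is already short, so the gain lies in removing the construction of a tailored witness.

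The pigeonhole step itself is not new. It is the standard proof that an infinite sequence is computable when its prefixes have bounded uniform (or decision) complexity: one of finitely many programs must serve infinitely many prefixes (Loveland, 1969; Zvonkin and Levin, 1970). Singling out the hypothesis that occurs infinitely often is also the basis of partial identification (Osherson et al., 1986), whose consistent version was studied by Jain and Stephan (2009). Our contribution is the observation that this step, applied to the time-bounded learner, suffices for the teaching theorem. We know of no earlier proof of the theorem in this form. None of the cited results is used as a premise.

## 5 Conclusions

The teachability of time-bounded concepts follows from two properties of the learner. Its answers agree with the outputs it is shown, and on the tables of a concept in $C^t_L$ those answers range over a finite set. The optimal size of the recorded witness then comes from the order of the teacher's list. Like the original proof, ours gives no numerical bound on the teaching size.

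## A Teaching size for partial concepts

If the time bound may depend on the concept, the same argument reaches all of $C_L$. As in the original statement, $f$ is only asserted to exist and need not be computable.

**Claim** (Theorem 1 of Telle et al., 2019) *Let $L$ be any universal language and let $c\in C_L$. For some $f:\mathbb N\to\mathbb N$, the $f$-Teaching Book contains an entry $(p,w)$ with $p\in Class_L(c)$ and $TS^f_\ell(c)=\delta(w)$.*

*Proof* Let $q$ be any program for $c$. Let $f(n)$ be the largest finite value of $\tau(p,i)$ over the finitely many $p\preceq q$ and $i\in\{0,1\}^n$, or $0$ if there is none. Every halting run of a program $p\preceq q$ now fits in the budget. For these programs, $p\models_f S$ therefore holds exactly when $p(i)=o$ for all $\langle i,o\rangle\in S$, including the pairs with $o=\perp$.

The proof of Theorem 1 used the time bound and the totality of $c$ only to obtain $q\models_f S_n$, and to pass from $r\models_f S_n$ to $r(i)=c(i)$. Since $r\preceq q$, the equivalence above supplies both steps, and the rest of that proof applies unchanged. ∎
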